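# On entropy-linear programming problems with a random right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of entropy-linear programming (ELP) whose right-hand side is uniformly distributed over all feasible values. For every constraint matrix and every prior, its dual solution is shown to have exactly the same distribution as the dual solution of a linear program with Gumbel noise in the costs. The mean primal solutions of the two problems coincide, and the mean optimal values differ by an explicit constant. This determines, up to a polynomial factor, the strong concavity of the dual function for a typical right-hand side. For the three-index transportation problem we construct costs under which the dual function is exponentially ill-conditioned, and the balancing method exponentially slow, with probability tending to one.

**Keywords:** entropy-linear programming, dual problem, strong concavity, Gumbel distribution, regular triangulation, balancing method.

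## 1. Introduction

An ELP problem asks for the minimum of relative entropy on the unit simplex under constraints $Ax=b$. Gasnikov, Gasnikova, Nesterov and Chernov [1] estimated the cost of solving it by the fast gradient method (FGM) applied to a regularized dual problem. Two objects remain unknown in that work. One is the dual solution, whose size enters the estimates. The other is the constant of strong concavity of the dual function; regularization is used because no good bound for it is available. The experiments in [1] use random right-hand sides. This suggests a question: *what are these two objects for a typical right-hand side?*

We answer it for $b$ uniformly distributed on the polytope of feasible right-hand sides. An ELP problem with prior $\exp(-\alpha c)$ is known to approach a linear program (LP) as $\alpha\to\infty$; see [2] for rates. It turns out that for random $b$ there is an *exact* correspondence at every $\alpha$: entropy regularization has the same effect on the law of the dual solution as independent Gumbel noise in the costs (Theorem 1). The Hessian of the dual function is then determined, up to a polynomial factor, by the optimal basis of the LP (Theorem 2). Consequently, a polynomial bound on the typical condition number, valid for all priors, exists exactly when no regular triangulation of the polytope has much of its volume in very thin simplices. Such a bound fails already for three marginals (Theorem 3).

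For general constraints, the linear convergence estimates known to us come with constants that can be exponential in $\alpha$ [3–5]. Better rates have been proved for two marginals under additional assumptions on the data [6, 7], and the behaviour of the balancing (Sinkhorn) method as $\alpha\to\infty$ is described in [8]. Recent methods for general ELP problems [9] rely on upper bounds for the curvature. We know of no earlier two-sided estimate of the strong concavity that covers every matrix and every prior, and of no earlier form of Theorem 1 with constraints.

Several ideas are borrowed.

- Without constraints, Theorem 1 is the classical Gumbel trick [10]. Its structured versions [11, 12] keep the constraints fixed and give bounds or approximations.
- Conditioning on the optimal basis of an LP with exponential costs goes back to [13].
- The change of variables by the moment map is used in a similar way for random polynomial systems [14], and Lemma 2 is a standard computation for volume sampling [15].
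- The folding and doubling in Section 4 follow the idea of the polyhedral approximation in [16]. Three-index problems are known to encode arbitrary LPs when the marginals are specially chosen [17]. Here the construction has to work for random marginals.

The paper is organized as follows. Section 2 gives an example. Section 3 states the problems and the definitions. Section 4 contains auxiliary results on the three-index problem. The main results are proved in Section 5 and discussed in Section 6. Section 7 contains concluding remarks.

## 2. The Gumbel trick and the random transportation problem

Throughout, $\eta_i$ are independent standard exponential variables, $\gamma$ is Euler's constant, and $h_N=1+1/2+\dots+1/N$. The variables $-\ln\eta_i$ have the Gumbel distribution.

The index that minimizes $\ln(\eta_i/\xi_i)$ equals $i$ with probability $\xi_i/\sum_l\xi_l$. In other words, the mean solution of a noisy LP on the simplex minimizes $\sum_i x_i\ln(x_i/\xi_i)$. This is the Gumbel trick.

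Now add constraints. The *$k$-index transportation problem* is posed on nonnegative tables of size $N\times\dots\times N$ whose one-dimensional marginals are given probability vectors $r^1,\dots,r^k$. Let these vectors be independent and uniform on the simplex, and give each cell an independent cost $\ln\eta$.

The corresponding ELP problem has the constant prior. Its solution is the product table $r^1\otimes\dots\otimes r^k$, and its mean optimal value is $k(1-h_N)$. Theorem 1 therefore solves the random LP. Its optimal potentials are distributed as $\ln r^1,\dots,\ln r^k$, up to additive constants, and its mean optimal cost is

$$h_{k(N-1)+1}-k\,h_N+k-1-\gamma. \tag{1}$$

This may be compared with Parisi's formula for the random assignment problem [18], which concerns $k=2$, equal marginals and exponential costs.

For $k=N=2$ formula (1) gives $-\gamma-1/6$, which can be checked by hand. The feasible tables form a segment, along which one entry ranges over an interval of length $\min\{r^1_1,r^1_2,r^2_1,r^2_2\}$. This length has mean $1/6$. The midpoint has mean cost $-\gamma$. The slope of the cost is the difference of two independent logistic variables, so its mean absolute value is $2$. Moving to the better endpoint saves $\frac12\cdot\frac16\cdot2=\frac16$ on average.

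## 3. The entropy-linear programming problem and a linear program with random costs

Let the columns $a_1,\dots,a_n$ of $A$ affinely span $\mathbb R^m$, and let $P$ be their convex hull. Put $d=m+1$, and let $\hat A$ be the matrix with columns $\hat a_i=(1,a_i)\in\mathbb R^d$. For a positive vector $\xi$ (the prior) consider

$$f^*(b)=\min_{x\in S_n(1),\;Ax=b}\ \sum_{i=1}^n x_i\ln(x_i/\xi_i), \tag{2}$$

where $S_n(1)$ is the unit simplex. The dual problem is

$$\varphi(\lambda)=\langle\lambda,b\rangle-\psi(\lambda)\to\max_{\lambda\in\mathbb R^m},\qquad \psi(\lambda)=\ln\sum_{i=1}^n\xi_ie^{\langle\lambda,a_i\rangle}. \tag{3}$$

Put $x_i(\lambda)=\xi_ie^{\langle\lambda,a_i\rangle-\psi(\lambda)}$ and $H(\lambda)=\nabla^2\psi(\lambda)$. The number $\lambda^TH(\lambda')\lambda$ is the variance of $\langle\lambda,a_i\rangle$ under the distribution $x(\lambda')$.

The map $\lambda\mapsto Ax(\lambda)$ is a diffeomorphism of $\mathbb R^m$ onto the interior of $P$, with Jacobian matrix $H(\lambda)$ [19]. Its inverse gives the solution $\lambda^*(b)$ of (3), and $x^*(b)=x(\lambda^*(b))$ solves (2).

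The $k$-index problem takes this form after one redundant equation is deleted for each marginal. In that case $n=N^k$, $m=k(N-1)$, and $P$ is a product of simplices. A uniform $b\in P$ means independent uniform marginals.

We measure dual vectors in the norm

$$\|\lambda\|_A=\max_i\langle\lambda,a_i\rangle-\min_i\langle\lambda,a_i\rangle .$$

Thus $\|\lambda-\lambda'\|_A$ is the Birkhoff–Hilbert distance between $x(\lambda)$ and $x(\lambda')$.

**Definition.** *The condition number at a point $\lambda'$ is*

$$K(\lambda')=\max_{\lambda\ne0}\frac{\|\lambda\|_A^2}{\lambda^TH(\lambda')\lambda}.$$

*We write $K^*=K(\lambda^*(b))$.*

So $1/K^*$ is the constant of strong concavity of $\varphi$ at the solution. It also controls $\varphi$ globally.

**Lemma 1 (cf. [20]).** *If $D=\|\lambda-\lambda^*\|_A$, then*

$$\varphi(\lambda^*)-\varphi(\lambda)\ge\frac{D^2}{(2+D)K^*}.$$

**Proof.** At the point $\lambda^*+s(\lambda-\lambda^*)$ every coordinate of $x$ is at least $e^{-sD}x_i^*$. Hence the second derivative of $-\varphi$ in $s$ is at least $e^{-sD}D^2/K^*$. Integrating twice gives the lower bound $(e^{-D}-1+D)/K^*$, and $e^{-D}-1+D\ge D^2/(2+D)$. ●

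A *basis* is a set $B$ of $d$ indices with $\det\hat A_B\neq0$. We identify it with the simplex $\operatorname{conv}\{a_j:j\in B\}$, whose volume is $|\det\hat A_B|/m!$. Define its *thinness* by

$$\chi_B=\max_{\lambda\ne0}\frac{\|\lambda\|_A}{\|\lambda\|_{A_B}}=\frac12\max_{i,l}\big\|\hat A_B^{-1}(\hat a_i-\hat a_l)\big\|_1 . \tag{4}$$

The first expression is the largest ratio of the width of $P$ to the width of the simplex in the same direction. The second follows from it because the coordinates of $\hat A_B^{-1}(\hat a_i-\hat a_l)$ sum to zero.

The matrix $H(\lambda)$ is the Schur complement of the corner entry $1$ in $\sum_ix_i(\lambda)\hat a_i\hat a_i^T$. By the Cauchy–Binet formula,

$$\pi(B\mid\lambda)=\frac{(\det\hat A_B)^2\prod_{j\in B}x_j(\lambda)}{\det H(\lambda)} \tag{5}$$

is therefore a probability distribution on bases.

**Lemma 2.** *Let $Q_B=\sum_l x_l(\lambda)\|\hat A_B^{-1}\hat a_l\|_2^2$. Then $\sum_B\pi(B\mid\lambda)Q_B\le d$.*

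**Proof.** Let $\beta$ be the coordinate of $\hat A_B^{-1}\hat a_l$ with index $j\in B$. If $\beta\ne0$, then $B'=(B\setminus\{j\})\cup\{l\}$ is a basis, and Cramer's rule gives $\pi(B\mid\lambda)\,x_l\beta^2=\pi(B'\mid\lambda)\,x_j$. The triple $(B',l,j)$ determines $B$. So the sum is at most $\sum_{B'}\pi(B'\mid\lambda)\sum_{l\in B'}\sum_jx_j=d$. ●

Together with (2) we consider the LP

$$\tilde f=\min_{y\in S_n(1),\;Ay=b}\ \sum_{i=1}^n y_i\ln(\eta_i/\xi_i), \tag{6}$$

where $\eta$ is independent of $b$. Its dual is

$$t+\langle\lambda,b\rangle\to\max,\qquad \xi_ie^{t+\langle\lambda,a_i\rangle}\le\eta_i,\quad i=1,\dots,n. \tag{7}$$

A cost vector is *generic* if all nonbasic reduced costs of every basis are nonzero. The dual feasible bases of a generic cost vector form a triangulation of $P$. Triangulations obtained in this way are called *regular* [21].

The costs in (6) are generic almost surely. If $b$ is uniform, it lies almost surely in the interior of exactly one simplex $\tilde B$ of the corresponding triangulation. Then (6) and (7) have unique solutions $\tilde y$ and $(\tilde t,\tilde\lambda)$. Put $\tau=e^{\tilde t+\psi(\tilde\lambda)}$. The basic constraints in (7) are tight, so

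$$\tau\,x_j(\tilde\lambda)=\eta_j,\qquad j\in\tilde B. \tag{8}$$

## 4. Auxiliary results for the three-index problem

In this section $k=3$. We construct a cost whose optimal bases are exponentially thin for most marginals. It is convenient to multiply all tables and marginals by $N$, and to call the entries of the rescaled marginals *capacities*.

A *box* is a product $I^1\times I^2\times I^3$ of index sets, called its sides. A sequence of boxes is *nested* if each side of an earlier box is either contained in the corresponding side of a later box or disjoint from it.

Assign each cell to the first box that contains it. Let its cost be $-4^{-l}$ if it is assigned to box number $l$, and $0$ if it lies in no box. For a table $y$, let $Y_l$ be the mass of the cells assigned to box $l$. Define the *greedy amounts* recursively by

$$\bar Y_l=\min_{s=1,2,3}\Big(\operatorname{cap}(I_l^s)-\sum_{l'<l:\ I_{l'}^s\subseteq I_l^s}\bar Y_{l'}\Big), \tag{9}$$

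where $\operatorname{cap}$ denotes total capacity.

**Lemma 3.** *For a nested sequence of boxes, every table of minimal cost has $Y_l=\bar Y_l$ for all $l$.*

**Proof.** Go through the boxes in order. Spread the mass $\bar Y_l$ over box $l$ in proportion to the product of the remaining capacities of the indices. By nestedness, the bracket in (9) is the remaining capacity of the side $I^s_l$. So no capacity is exceeded, and one side of the box is exhausted. No later mass falls into this box. At the end, add the suitably normalized product of the remaining capacities. The result is a feasible table with $Y=\bar Y$.

For any feasible table, $Y_l$ is at most the right-hand side of (9) with $Y$ in place of $\bar Y$. Hence $\delta_l=Y_l-\bar Y_l$ satisfies $\delta_l\le\sum_{l'<l}|\delta_{l'}|$, and therefore $\delta_l\le2\sum_{l'<l}|\delta_{l'}|-|\delta_l|$. It follows that

$$\sum_l4^{-l}\delta_l\le-\frac13\sum_l4^{-l}|\delta_l| .$$

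So a table with $\delta\ne0$ has a strictly larger cost. ●

Put $T=\lfloor N/100\rfloor$ and select the following disjoint sets of indices:

- on the first axis, a singleton $u_0$ and two-element sets $u_1,\dots,u_T$;
- on the second axis, singletons $v_1,\dots,v_T$;
- on the third axis, singletons $w_1,\dots,w_T$ and $z_1,\dots,z_T$.

On each axis let $*$ denote the set of unselected indices. Put $U_t=u_0\cup\dots\cup u_t$, $V_t=v_1\cup\dots\cup v_t$ and $Z_t=z_1\cup\dots\cup z_t$. Stage $t=1,\dots,T$ consists of five boxes, in this order:

$$U_{t-1}\times v_t\times w_t,\quad u_t\times *\times w_t,\quad U_t\times V_t\times *,\quad U_t\times *\times Z_t,\quad *\times V_t\times Z_t. \tag{10}$$

This sequence of $5T$ boxes is nested. Denote the resulting cost by $c$.

**Lemma 4.** *There is $c_1>0$ such that, for independent uniform marginals, the following holds with probability tending to $1$ as $N\to\infty$. Every basis $B$ that is dual feasible for $c$ and contains $b$ in its interior satisfies $\chi_B\ge e^{c_1N}$.*

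**Proof.** *Reduction to independent capacities.* The capacities on one axis are distributed as $N$ independent standard exponential variables conditioned to have sum $N$. Let $p_j$ be the density of a sum of $j$ such variables. The joint density of $j\le N/2$ capacities is at most $\max p_{N-j}/p_N(N)$ times the product exponential density. This factor is bounded by Stirling's formula.

So, in proving that an event determined by the selected capacities has probability tending to $1$, we may treat these capacities as independent exponential variables. In particular, their total over the three axes is less than $N/10$ with probability tending to $1$. Every box has a selected side. Hence, on this event, a side $*$ never attains the minimum in (9).

*The recursion.* After stage $t$, let $M^1,M^2,M^3$ be the remaining capacities of $U_t,V_t,Z_t$. The last three boxes in (10) ensure that at most one of them is positive. Denote their sum by $M_t$. Initially $M_0=\operatorname{cap}(u_0)$, on the first axis.

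Let $u,v,w,z$ be the capacities of the sets introduced at the next stage. Here $v,w,z$ are exponential and $u$ is a sum of two exponential variables. The first box takes the amount $\min\{M^1,v,w\}$. After the second box, the remaining capacity of $U_{t+1}$ minus that of $V_{t+1}$ equals

$$D=M^1-M^2-v+\big(u-w+\min\{M^1,v,w\}\big)_+ .$$

The other three boxes leave

$$M_{t+1}=\big|\,|D|-M^3-z\,\big| . \tag{11}$$

This remainder lies on the third axis if $|D|<M^3+z$. Otherwise it lies on the first axis if $D>0$, and on the second if $D<0$.

Ties in these formulas have probability zero. So $M_{t+1}$ is locally an affine function of $M_t$. Its slope is $\pm2$ if

$$0<M^1<\min\{v,w\},\qquad u>w-M^1, \tag{12}$$

and $\pm1$ otherwise. Consequently $|\partial M_T/\partial M_0|=2^\nu$, where $\nu$ is the number of stages at which (12) holds.

*The number of doublings.* Put $S=u+v+w+z$. We always have $|M_{t+1}-M_t|\le S$. If $M_t\ge S$, then according to the axis on which $M_t$ lies, the increment $M_{t+1}-M_t$ equals

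$$(u-(w-v)_+)_+-v-z,\qquad v-(u-w)_+-z,\qquad z-|v-(u-w)_+| .$$

By the memoryless property, $(u-w)_+$ is a sum of $2$, $1$ or $0$ exponential variables with probabilities $\frac12,\frac14,\frac14$. The three expressions therefore have means $-\frac38$, $-\frac54$ and $-\frac14$. Hence there is a constant $\bar M$ such that the conditional mean of the increment is at most $-\frac18$ whenever $M_t\ge\bar M$. It is always at most $\mathbb ES=5$.

The martingale part of $M_T-M_0$ has variance $O(T)$, and $M_T\ge0$. So, with probability tending to $1$, the inequality $M_t<\bar M$ holds for at least $T/42$ values of $t$.

Suppose $M_t<\bar M$. If the next stage has $v,w,z\le1$ and $\bar M+4\le u\le\bar M+5$, then $M_{t+1}$ lies on the first axis and is at most $2\bar M+5$. If the stage after it has $v,w\in[2\bar M+6,\,2\bar M+7]$ and $u\ge2\bar M+7$, then (12) holds there. These conditions are independent of the past and have a fixed positive probability. Apply Chebyshev's inequality for martingales to even and odd $t$ separately. It gives $\nu\ge c_2N$ with probability tending to $1$, for a constant $c_2>0$.

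*Thinness.* For a cell that lies in no box, let $g$ count its indices that belong to $U_T$, $V_T$, $Z_T$. Put $g=0$ on all other cells. Then $0\le g\le3$, and by Lemma 3 every optimal table satisfies $\langle g,y\rangle=M_T$.

Move a small capacity $\epsilon$ from an unselected index of the first axis to $u_0$. This changes the right-hand side by $\epsilon(a_i-a_l)$, for two cells $i,l$ that differ in their first index. The basis $B$ stays optimal, and its basic solution changes by $\epsilon\beta$ with $\beta=\hat A_B^{-1}(\hat a_i-\hat a_l)$. The coordinates of $\beta$ sum to zero, so (4) gives

$$2^\nu=|\langle g_B,\beta\rangle|\le\tfrac32\|\beta\|_1\le3\chi_B . \qquad ●$$

## 5. Main results

**Theorem 1.** *Let $b$ be uniform on $P$. For every matrix $A$ and every prior $\xi$ the following hold.*

*(a) The dual solution $\tilde\lambda$ of the LP (6) has the same distribution as the dual solution $\lambda^*(b)$ of the ELP problem (2). Given $\tilde\lambda$, the optimal basis $\tilde B$ has distribution $\pi(\cdot\mid\tilde\lambda)$. The variable $\tau$ is independent of $(\tilde\lambda,\tilde B)$ and has density $\tau^me^{-\tau}/m!$.*

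*(b) $\mathbb E\tilde y=\mathbb Ex^*(b)$.*

*(c) $\mathbb E\tilde f=\mathbb Ef^*(b)+h_{m+1}-1-\gamma$.*

**Proof.** (a) Fix a basis $B$ and put $\zeta_i=\xi_ie^{t+\langle\lambda,a_i\rangle}$. The map $(t,\lambda)\mapsto(\zeta_j)_{j\in B}$ is a bijection onto the positive orthant, with Jacobian $|\det\hat A_B|\prod_{j\in B}\zeta_j$.

The basis $B$ is dual feasible with dual solution $(t,\lambda)$ if and only if $\eta_j=\zeta_j$ for $j\in B$ and $\eta_i\ge\zeta_i$ for $i\notin B$. A basic index contributes the density $e^{-\zeta_j}$, and a nonbasic index contributes the tail probability $e^{-\zeta_i}$. So this event has density

$$|\det\hat A_B|\,\prod_{j\in B}\zeta_j\;\exp\Big(-\sum_{i=1}^n\zeta_i\Big)$$

with respect to $dt\,d\lambda$. Independently of $\eta$, the point $b$ falls into the simplex $B$ with probability $|\det\hat A_B|/(m!\operatorname{vol}P)$.

Multiply these two factors and substitute $\zeta=\tau x(\lambda)$, $dt=d\tau/\tau$. The joint density of $(\tau,\tilde\lambda,\tilde B)$ is

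$$\frac{\tau^me^{-\tau}}{m!}\cdot\frac{(\det\hat A_B)^2\prod_{j\in B}x_j(\lambda)}{\operatorname{vol}P}
=\frac{\tau^me^{-\tau}}{m!}\cdot\frac{\det H(\lambda)}{\operatorname{vol}P}\cdot\pi(B\mid\lambda). \tag{13}$$

On the other hand, the change of variables $b=Ax(\lambda)$ shows that $\lambda^*(b)$ has density $\det H(\lambda)/\operatorname{vol}P$. This proves (a).

(b) Given $\eta$ and $\tilde B$, the point $b$ is uniform in the simplex $\tilde B$. Hence $\mathbb E\tilde y_i=\mathbb P(i\in\tilde B)/d$.

The joint density of $(\tilde\lambda,\tilde B)$ has total mass $1$ for every $\xi$. Its logarithmic derivative with respect to $\ln\xi_i$ is $\mathbf 1[i\in B]-d\,x_i(\lambda)$. This derivative is bounded, so we may differentiate under the integral sign. We obtain $\mathbb P(i\in\tilde B)=d\,\mathbb Ex_i(\tilde\lambda)$, and $\mathbb Ex_i(\tilde\lambda)=\mathbb Ex_i^*(b)$ by (a).

(c) Let $\bar a_B$ be the centroid of the simplex $B$. We have $\tilde f=\ln\tau-\psi(\tilde\lambda)+\langle\tilde\lambda,b\rangle$ and $\mathbb E[b\mid\eta,\tilde B]=\bar a_{\tilde B}$. Also $f^*(Ax(\lambda))=\langle\lambda,Ax(\lambda)\rangle-\psi(\lambda)$. By (a),

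$$\mathbb E\tilde f-\mathbb Ef^*(b)=\mathbb E\ln\tau+\mathbb E\big\langle\tilde\lambda,\ \bar a_{\tilde B}-Ax(\tilde\lambda)\big\rangle .$$

Given $\tilde B=B$, the density of $\tilde\lambda$ is proportional to $\prod_{j\in B}x_j(\lambda)$. It is log-concave, so it has exponential tails and all these expectations are finite. Its logarithmic gradient is $d\,(\bar a_B-Ax(\lambda))$. Integration by parts shows that the last expectation equals $-m/d$. Finally, $\mathbb E\ln\tau=h_m-\gamma$ and $h_m-m/d=h_{m+1}-1$. ●

By Theorem 1, the pair $(K^*,H(\lambda^*(b)))$ has the same distribution as $(K(\tilde\lambda),H(\tilde\lambda))$. The latter pair can be compared with the optimal basis. Put

$$H_B=\sum_{j\in B}(a_j-\bar a_B)(a_j-\bar a_B)^T .$$

**Theorem 2.** *Let $b$ be uniform on $P$ and $0<p<1$. For every $A$ and $\xi$, with probability at least $1-p$,*

$$\frac{p}{4nd}\,H_{\tilde B}\preceq H(\tilde\lambda)\preceq\frac{2d}{p}\,H_{\tilde B},
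\qquad
\frac{2p}{d^2}\,\chi_{\tilde B}^2\le K(\tilde\lambda)\le\frac{8nd}{p}\,\chi_{\tilde B}^2 . \tag{14}$$

**Proof.** Write $x=x(\tilde\lambda)$. The variable $\tau$ is independent of $(\tilde\lambda,\tilde B)$. The median of a gamma distribution is below its mean, so $\mathbb P(\tau\le d)\ge\frac12$. By (8), for $s>0$,

$$\tfrac12\,\mathbb P\big(\min_{j\in\tilde B}x_j\le s\big)\le\mathbb P\big(\min_i\eta_i\le sd\big)\le nds .$$

Thus $\min_{j\in\tilde B}x_j\ge p/(4nd)$ with probability at least $1-p/2$. By Theorem 1(a), Lemma 2 and Markov's inequality, $Q_{\tilde B}\le2d/p$ with probability at least $1-p/2$.

Suppose both events hold, and let $q=(t,\lambda)\in\mathbb R^d$. Since $\langle q,\hat a_l\rangle=\langle\hat A_{\tilde B}^Tq,\hat A_{\tilde B}^{-1}\hat a_l\rangle$, the Cauchy–Schwarz inequality gives the upper bound in

$$\frac p{4nd}\sum_{j\in\tilde B}\langle q,\hat a_j\rangle^2\le\sum_{l=1}^nx_l\langle q,\hat a_l\rangle^2\le\frac{2d}p\sum_{j\in\tilde B}\langle q,\hat a_j\rangle^2 .$$

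The lower bound is obtained by dropping the nonbasic terms. Minimizing over $t$ gives the matrix inequalities in (14). The bounds for $K$ follow from

$$\tfrac12\|\lambda\|_{A_B}^2\le\lambda^TH_B\lambda\le\tfrac d4\|\lambda\|_{A_B}^2 . \qquad ●$$

Let $\Theta_A(\chi)$ be the largest fraction of the volume of $P$ that the simplices of thinness at least $\chi$ occupy in a regular triangulation. It depends on $A$ only.

**Corollary.** *For every matrix $A$, every $\chi\ge1$ and every $0<p<1$,*

$$\sup_\xi\mathbb P\Big(K^*\ge\frac{8nd}{p}\chi^2\Big)\le\Theta_A(\chi)+p,\qquad
\sup_\xi\mathbb P\Big(K^*\ge\frac{2p}{d^2}\chi^2\Big)\ge\Theta_A(\chi)-p .$$

**Proof.** Conditioning on $\eta$ gives $\mathbb P(\chi_{\tilde B}\ge\chi)\le\Theta_A(\chi)$. With (14) this proves the first inequality.

For the second, take a generic cost $c'$ whose triangulation attains $\Theta_A(\chi)$, and let $\xi=\exp(-\alpha c')$. As $\alpha\to\infty$, the costs $\alpha c'+\ln\eta$ induce the same triangulation with probability tending to $1$. Now apply (14). ●

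Thus, up to a polynomial factor, no prior is worse than the priors close to the LP limit.

For the $k$-index problem, elementary row operations turn $\hat A$ into a $0/1$ matrix with at most $k$ ones in each column. They do not change $\hat A_B^{-1}\hat a_i$. For $k=2$ this matrix is totally unimodular, so $\chi_B\le d$, and (14) gives a polynomial bound on $K^*$ for every prior. For $k=3$ the situation is different.

Recall that a step of the *balancing method* maximizes (3) exactly over the dual variables of one marginal.

**Theorem 3.** *Consider the three-index problem with independent uniform marginals. There is $c_0>0$ such that the following hold with probability tending to $1$ as $N\to\infty$, uniformly over the priors indicated.*

*(a) For every prior, $K^*\le30^N$.*

*(b) For $\xi=\exp(-\alpha c)$, with the cost $c$ of Section 4 and any $\alpha\ge30^N$, we have $K^*\ge e^{c_0N}$.*

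*(c) For the same priors, there are starting points arbitrarily close to $\lambda^*$ from which no sequence of at most $e^{c_0N/3}$ balancing steps reduces $\varphi(\lambda^*)-\varphi(\lambda)$ by a factor of $4$.*

**Proof.** Here $n=N^3$ and $d=3N-2$. By Hadamard's inequality, all minors of the $0/1$ matrix above are at most $3^{d/2}$ in absolute value. So the coordinates of $\hat A_B^{-1}\hat a_i$ are fractions with a common denominator, and their numerators and denominator are at most $3^{d/2}$ in absolute value.

(a) We have $\chi_B\le d\,3^{d/2}$ for every basis. Apply (14) with $p=1/N$.

(b) The entries of $c$ are integer multiples of $4^{-5T}$. So a nonzero reduced cost of $c$ has absolute value at least $4^{-5T}3^{-d/2}$.

With probability tending to $1$ we have $\max_i|\ln\eta_i|\le N$. Then every reduced cost of the vector $\ln\eta$ is at most $N(1+d\,3^{d/2})$ in absolute value. Since $27\cdot4^{1/20}<30$, for large $N$

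$$\alpha\,4^{-5T}3^{-d/2}>N(1+d\,3^{d/2}).$$

Hence the basis $\tilde B$, which is dual feasible for $\alpha c+\ln\eta$, is also dual feasible for $c$. By Lemma 4, $\chi_{\tilde B}\ge e^{c_1N}$ with probability tending to $1$. Now (14) with $p=1/N$ and Theorem 1(a) give the claim with $c_0=c_1$.

(c) Identify a dual displacement with a function $g=g_1+g_2+g_3$ on the cells, where $g_s$ depends only on the $s$-th index and has mean zero under $x^*$. Let $\|\cdot\|$ be the norm of $L^2(x^*)$. To second order, the dual gap is $\frac12\|g\|^2$. The derivative at $\lambda^*$ of the balancing step for marginal $s$ is the orthogonal projection $\Pi_sg=g-\mathbb E_{x^*}[g\mid i_s]$.

Let $\mu$ be the minimum of $\|g\|^2$ subject to $\sum_s\|g_s\|^2=1$. With probability tending to $1$, all entries of the marginals $r^s$ are at least $N^{-3}$. Then $\sum_s\|g_s\|^2\ge(\max g-\min g)^2/(6N^3)$, so $\mu\le6N^3/K^*$.

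The minimizer satisfies $\mathbb E_{x^*}[g\mid i_s]=\mu g_s$. Therefore $\|g-\Pi_sg\|\le\sqrt\mu\,\|g\|$ for each $s$. Projections do not increase norms, so any product of $j$ of them moves $g$ by at most $j\sqrt\mu\,\|g\|$. By (b), for large $N$ this is less than $\|g\|/2$ whenever $j\le e^{c_0N/3}$. There are finitely many such sequences of steps. So all sufficiently small nonzero multiples of $g$ give the required starting points. ●

## 6. Discussion of the main results

**The size of the dual solution.** The quantity $R=\|\lambda^*\|_2$ enters the estimates of [1] and is found there by restarts. By Theorem 1 it has exactly the distribution of $\|\tilde\lambda\|_2$. In addition, the tight constraints in (7) give

$$\|\tilde\lambda\|_A\le\chi_{\tilde B}\,\big(\max_i\ln(\eta_i/\xi_i)-\min_i\ln(\eta_i/\xi_i)\big).$$

**FGM without regularization.** A standard restart argument turns a bound $K^*\le\bar K$ into linear convergence. Let $L=\max_i\|a_i\|_2^2$ and $\omega=\min_{\|\lambda\|_2=1}\|\lambda\|_A$.

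If $\|\lambda_0-\lambda^*\|_A\le D$, then $j$ iterations of FGM for (3) give a dual gap of at most $2LD^2/(\omega j)^2$ [22]. By Lemma 1, the choice $j\ge2\sqrt{(4+D)L\bar K}/\omega$ ensures $\|\lambda_j-\lambda^*\|_A\le D/2$. Start from $\lambda_0=0$ with a bound $D_0\ge\|\lambda^*\|_A$, and restart with $D=D_0/2,D_0/4,\dots$. For $\varepsilon\le1/2$, after

$$O\Big(\frac{\sqrt{L\bar K}}{\omega}\Big(\sqrt{D_0}+\ln\frac1\varepsilon\Big)\Big) \tag{15}$$

iterations every coordinate of $x^*$ is found to within a factor $e^{\pm\varepsilon}$.

Put $\Delta=\ln(\sum_i\xi_i/\min_i\xi_i)$, as in [1]. Since $\varphi(\lambda^*)-\varphi(0)\le\Delta$, Lemma 1 allows $D_0=2+\bar K\Delta$. The estimates of [1] grow as $\varepsilon^{-1}$ and $\varepsilon^{-1/2}$, up to logarithms, but hold for every $b$. The coefficient of $\ln(1/\varepsilon)$ in (15) can be chosen independently of the prior, and the Corollary says when this choice is polynomial.

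**Dependence on the prior.** The parameter $\alpha$ in Theorem 3(b) has to be exponentially large. This follows from a quantitative form of the familiar fact that a bounded convex function has moderate second derivatives at most points.

**Lemma 5.** *For uniform $b$, every $A$, every $\xi$ and $r>0$, we have $\mathbb P(K^*\ge r)\le2d^4\sqrt{\Delta/r}$.*

**Proof.** The function $f^*$ is convex, has oscillation at most $\Delta$ on $P$, and has Hessian $H^{-1}$. Fix $e=a_j-a_l\neq0$ and $0<\rho<1$. Every $b\in(1-\rho)P+\rho a_l$ satisfies $b+\rho e\in P$. So $\mathbb P(b+\rho e\notin P)\le m\rho$, and the same holds for $-e$.

On a chord of $P$ parallel to $e$, consider the part where $b\pm\rho e\in P$. There $|\partial_ef^*|\le\Delta/\rho$, so the integral of $\partial_e^2f^*$ over this part is at most $2\Delta/\rho$. If the part is nonempty, the chord also has an end piece of parameter length $\rho$ on which $b+\rho e\notin P$. Integrating over the chords, we get

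$$\mathbb E\big[e^TH^{-1}e;\ b\pm\rho e\in P\big]\le\frac{2\Delta}{\rho^2}\cdot m\rho .$$

With $\rho=\sqrt{\Delta/r}$, Markov's inequality gives $\mathbb P(e^TH^{-1}e\ge r)\le4m\sqrt{\Delta/r}$. For $r\le\Delta$ this bound is trivial.

A basis $B$ of maximal volume has $\chi_B\le d$, by Cramer's rule and (4). So $K^*\le d^2\max e^TH^{-1}e$, with the maximum over its $\binom d2$ edges. A union bound completes the proof. ●

The linear dependence of $K^*$ on $\Delta$ allowed by Lemma 5 does occur. Take the Ehrenfest model discussed in [1]: $m=1$, $a_i=i$ and $\xi_i=\binom Mi$ for $i=0,\dots,M$. Then $\Delta=M\ln2$, the solution is a binomial distribution, and $K^*\ge4M$ for every interior $b$.

**A consequence for linear programming.** The correspondence can also be used in the opposite direction. Take any matrix, any costs in $[0,1]$ perturbed by $\sigma\ln\eta_i$, and a uniform right-hand side. By Lemma 5 and (14), with probability at least $1-2p$ the optimal basis satisfies

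$$\chi_{\tilde B}^2\le2d^{10}p^{-3}\,(1/\sigma+\ln n).$$

The matrix itself is not perturbed here.

## 7. Concluding remarks

The equality of distributions in Theorem 1 rests on two facts. The tail of the exponential distribution equals its density. Also, a uniform right-hand side chooses a simplex in proportion to its volume, which supplies the second determinant in (13). For a fixed $b$ the statement is false, since $\lambda^*(b)$ is then deterministic and $\tilde\lambda$ is not.

If $b$ has a density at most $C$ times the uniform one, the upper bounds on probabilities concerning $K^*$ remain valid with an extra factor $C$. It would be interesting to find a version of Theorem 2 for right-hand sides concentrated near a given point.

Theorem 3 gives the order $e^{\Theta(N)}$ of the typical condition number under the worst prior, but not the constant in the exponent. Its algorithmic part concerns the balancing method and is not a lower bound for all methods. The cost (10) is artificial, and we do not know how thin the optimal bases are for the multi-index costs that occur in applications. Theorem 2 reduces this question to one about linear programs with Gumbel noise.
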